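# Reinforcement Learning with General Function Approximation: The Price of Delay Is Independent of the Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) with general function approximation when the record of each episode reaches the learner after an arbitrary delay. Earlier guarantees for general function classes require stationary rewards and multiply the delay by the complexity of the class. We remove both features when a model class is available. Suppose the transitions lie in a class $\Theta$ with coverability, or more generally decoupling coefficient, at most $C$. For adversarial losses and bandit feedback, we obtain regret

$$\widetilde O\Big(H^2\sqrt{CK\log(|\Theta||\Pi|)}\Big)+O\Big(H^{3/2}\sqrt{D\log A}\Big)$$

against any policy class $\Pi$. Here $K$ is the number of episodes, $H$ the horizon, $A$ the number of actions and $D$ the total delay. For stationary losses with an optimal policy in $\Pi$, the second term becomes $O(H^2\sigma\log A)$, where $\sigma$ is the largest number of pending episodes. Neither delay term depends on $C$, on $\Theta$, or on the number of states. In the worst case, the first is optimal up to a constant and the second up to a logarithm. The proof analyzes a Bayesian learner that imitates the unknown comparator, and then applies minimax duality.

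## 1 Introduction

A deployed learning system usually keeps acting while it waits for data. Many actors may collect trajectories in parallel, logs may be uploaded late, and outcomes may take days to measure. Such systems also tend to have very large state spaces, so delay and function approximation appear together.

For tabular problems, the cost of delay need not grow with the size of the problem. Yang et al. (2023) reduce stochastic delays to multi-batched learning and obtain an additive term $\widetilde O(H^2\mathbb E[\tau])$ for tabular Markov decision processes (MDPs). With function approximation, their term is multiplied by the feature dimension or the eluder dimension. The reason is that the underlying algorithm waits once for each new direction it learns. Their reduction also needs stationary rewards. This leaves two questions.

> 1. Must the cost of delay grow with the complexity of the function class?
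> 2. Can delay be handled under general function approximation when the losses are adversarial?

For model-based function approximation, we show that the answers are no and yes. The cost of delay is controlled by the information in the comparator's *actions along one trajectory*. This is at most $H\log A$, however much there is to learn about the model.

**Table 1.** Delay-dependent terms in the regret. Here $d$ is the rank, $\dim_E$ the eluder dimension, and $A_0$ the number of actions per agent. For i.i.d. delays, $\mathbb E[\sigma]=O(\mathbb E[\tau]+\log 2K)$. The previous results assume known features or a value class, whereas ours assume a model class, so the hypotheses are not nested.

| Setting | Previous result | This work |
|---|---|---|
| Low-rank MDP, stationary | $\widetilde O(dH^2\mathbb E[\tau])$, known features (Yang et al., 2023) | $O(H^2\sigma\log A)$, unknown features |
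| General function approximation, stationary | $\widetilde O(H^2\dim_E\mathbb E[\tau])$ (Yang et al., 2023) | $O(H^2\sigma\log A)$ |
| General function approximation, adversarial | — | $O(H^{3/2}\sqrt{D\log A})$ |
| Factored MDP, $n$ cooperating agents, adversarial | — | $O(H^{3/2}\sqrt{nD\log A_0})$ |

**Our Contributions.**

- **New framework:** We analyze *posterior imitation* through two separate information budgets. Information about the model and the comparator pays for the statistical error. Information about the comparator's actions pays for the delay.
- **New results:** We obtain $\sqrt K$ regret with an additive delay term that is independent of the model class (Theorem 2). The delays may be unknown, unbounded and out of order. To our knowledge, this is the first such guarantee for general function approximation in RL, and the first delayed-feedback guarantee for general model classes with adversarial losses.
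- **Lower bounds:** Both delay terms in Theorem 2 are tight up to constants. The second remains tight up to a logarithm when the loss is fixed and known (Theorem 3).

The results are statistical. They bound expected regret against an oblivious adversary, and the algorithms are not computationally efficient.

### 1.1 Related Works

**Bandit/MDP with delayed feedback.** Joulani et al. (2013) give a general reduction whose cost is multiplicative in adversarial problems. Zimmert and Seldin (2020) obtain the additive term $\sqrt{D\log A}$ for multi-armed bandits by combining two regularizers. Our two budgets play a similar role. Additive terms for tabular adversarial MDPs appear in Jin et al. (2022), van der Hoeven et al. (2023) and Lancewicki et al. (2023). Kulkarni et al. (2026) treat tabular and linear adversarial MDPs. For stationary linear MDPs, Kuang et al. (2023) analyze posterior sampling with a delay term $\widetilde O(d^2H^2\mathbb E[\tau])$. Levy et al. (2025) study contextual bandits with general function classes and adversarial contexts, where the delay term must depend on the size of the class. In our setting the states come from a fixed kernel.

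**RL with limited adaptivity.** Zhang et al. (2022) learn tabular MDPs in $O(H+\log\log K)$ batches. For linear MDPs and $B$ equal batches, Wang et al. (2021) pay an extra $\widetilde O(dH^2K/B)$. Qian et al. (2024) explore layer by layer using "trusted" occupancy measures, and Hu et al. (2026) obtain $K^{3/4}$ regret with few oracle calls in linear MDPs. The restriction to safe prefixes in our proof is related to these trusted measures.

**Information-theoretic analysis.** We use the method of Russo and Van Roy (2016), together with minimax duality as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Measuring information about a model–policy pair follows Liu et al. (2025). Coverability is due to Xie et al. (2023), and our decoupling condition is a variant of those of Zhang (2022) and Agarwal and Zhang (2022). To handle out-of-order delays, we share a budget among pending episodes as in Huang et al. (2023), using the congestion measure of Esposito et al. (2026).

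## 2 Preliminary

**Notations.** We write $\lesssim$ for inequality up to an absolute constant, $a\wedge b=\min\{a,b\}$, and $\langle u,f\rangle=\sum_z u(z)f(z)$. The Hellinger distance is given by $\mathrm{Hel}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. It is a metric, obeys data processing, and satisfies $\mathrm{TV}^2\le 2\,\mathrm{Hel}^2\le \mathrm{KL}$.

**Episodic MDPs.** The state space $\mathcal S$ is finite but arbitrarily large. There are $A\ge2$ actions, the horizon is $H$, and the initial state $s_1$ is fixed. A model $\theta$ consists of kernels $P^\theta_h(\cdot\mid z)$ for $h<H$, where $z=(s,a)$.

A *prefix* is a sequence $\xi_h=(s_1,a_1,\dots,s_h,a_h)$. A policy $\beta$ draws $a_h$ from $\beta(\cdot\mid \xi_{h-1},s_h)$, so it may use the states and actions of the current episode. Put

$$\beta(\xi_h)=\prod_{i\le h}\beta(a_i\mid\xi_{i-1},s_i),\qquad \mathbb P^{\theta,\beta}(\xi_h)=\beta(\xi_h)\prod_{i<h}P_i^\theta(s_{i+1}\mid z_i).$$

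Let $q_h^{\theta,\beta}$ be the law of $z_h$ under $\mathbb P^{\theta,\beta}$. A loss function $\ell=(\ell_h)_{h\le H}$ takes values in $[0,1]$. The expected loss of $\beta$ is $V_{\theta,\ell}(\beta)=\sum_h\langle q_h^{\theta,\beta},\ell_h\rangle$.

**Function Approximation.** The learner is given a finite model class $\Theta$ containing the true model, a finite policy class $\Pi$ with $|\Pi|\ge 2$, and a set $\mathcal L$ of possible loss functions. The set $\mathcal L$ may contain all loss functions. The learner may play policies outside $\Pi$.

For a model $\theta$ and a step $h$, there are two families of *error functions*:

- transition errors $z\mapsto \mathrm{Hel}\big(P_h^\theta(\cdot\mid z),P_h^{\theta'}(\cdot\mid z)\big)$, for $\theta'\in\Theta$ and $h<H$;
- loss errors $z\mapsto|\ell_h(z)-\ell'_h(z)|$, for $\ell,\ell'$ in the convex hull of $\mathcal L$.

**Assumption 1 (Decoupling).** There is $C\ge1$ with the following property. Fix $\theta$, $h$ and one of the two families. Let $(u,f)$ be any finitely supported random pair such that $f$ lies in that family and each value of $u$ satisfies $0\le u\le q_h^{\theta,\pi}$ for some $\pi\in\Pi$. Then

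$$\mathbb E\langle u,f\rangle\le\sqrt{C\,\langle \mathbb Eu,\mathbb Ef^2\rangle}.$$

Section 5 shows that the assumption always holds, for arbitrary losses, with $C$ equal to the coverability coefficient

$$C_{\rm cov}=\max_{\theta,h}\sum_z\max_{\pi\in\Pi}q_h^{\theta,\pi}(z).$$

**MDPs with Delayed Feedback.** An *environment* consists of a model $\theta\in\Theta$, a comparator $\pi^\star\in\Pi$, losses $\ell_1,\dots,\ell_K\in\mathcal L$, and integer delays $\tau_1,\dots,\tau_K\ge0$. All of these are fixed in advance and hidden from the learner.

In episode $k$ the learner deploys a policy $\beta_k$. The feedback $o_k$ consists of the trajectory and of conditionally independent Bernoulli losses with means $\ell_{k,h}(z_h)$. Real-valued losses can be put in this form by randomized rounding. The learner receives $(k,o_k)$ at the end of episode $k+\tau_k$, and until then it has no access to any part of $o_k$. The regret is

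$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_{\theta,\ell_k}(\beta_k)-V_{\theta,\ell_k}(\pi^\star)\big).$$

An environment is *consistent* if, for every $k$, $\pi^\star$ minimizes $V_{\theta,\ell_k}$ over all policies. This includes the usual stationary setting whenever $\Pi$ contains an optimal policy.

Replacing $\tau_k$ by $\tau_k\wedge(K-k)$ does not affect play, so we assume $k+\tau_k\le K$. Episode $k$ is *pending* at time $t$ if $k\le t\le k+\tau_k$. Let $c_t$ be the number of episodes pending at time $t$, and define

$$D=\sum_k\tau_k,\qquad \sigma=\max_t c_t,\qquad \Lambda=\min\{H\log A,\ \log|\Pi|\}.$$

We abbreviate the statistical term by

$$\mathcal R(K)=H^2\sqrt{CK\log(|\Theta||\Pi|)}\,\log(2K).$$

## 3 Posterior Imitation

Let $\nu$ be a belief about the pair $(\theta,\pi)$. Under this belief, a trajectory of the comparator has law $\mu=\mathbb E_\nu\mathbb P^{\theta,\pi}$. The *imitation policy* of $\nu$ predicts the comparator's next action:

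$$\bar\pi(a\mid\xi_{h-1},s_h)=\frac{\mu(\xi_{h-1},s_h,a)}{\mu(\xi_{h-1},s_h)}.$$

It acts uniformly at random when the denominator is zero. Algorithm 1 executes this policy.

> **Algorithm 1: Executing the Imitation Policy of $\nu$**
>
> 1. Set $\omega(\theta,\pi)=\nu(\theta,\pi)$.
> 2. For $h=1,\dots,H$:
>    - Draw $(\theta,\pi)$ in proportion to $\omega$ and play $a_h\sim\pi(\cdot\mid\xi_{h-1},s_h)$. If $\omega\equiv0$, play uniformly.
>    - If $h<H$, observe $s_{h+1}$ and multiply every $\omega(\theta,\pi)$ by $\pi(a_h\mid\xi_{h-1},s_h)P_h^\theta(s_{h+1}\mid z_h)$.

**Relation with posterior sampling.** Posterior sampling (Osband et al., 2013) draws one policy and follows it for the whole episode. Algorithm 1 instead treats its own trajectory as a demonstration by the comparator. Tarbouriech et al. (2023) derive a Markov policy from the posterior mean of the optimal occupancy measure, and Lee et al. (2023) condition on earlier optimal actions. The imitation policy is close to both. What is new here is its analysis under delay. That analysis conditions on the full prefix, so that a poorly understood prefix cannot affect predictions elsewhere.

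## 4 A Framework for RL with Delayed Feedback

We first explain why imitation tolerates delay. As data arrive, the expected log loss of predicting the comparator's actions decreases. It can decrease by at most $\Lambda$ in total. The imitation policy therefore has a small budget for change, even when the posterior over models changes many times.

Now consider the moment at which the feedback of an episode arrives. On prefixes where the policy has not changed much, the stale policy explores about as well as the current one. Its feedback pays for the regret in the usual way. The remaining prefixes are charged to the change in the policy, and this charge contains no factor of $C$.

> **Algorithm 2: Posterior Imitation With Delayed Feedback**
>
> **Require:** a finitely supported prior over environments.
>
> For episode $k=1,\dots,K$:
> 1. Compute the posterior of $(\theta,\pi^\star)$ given the feedback and arrival times seen so far.
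> 2. Deploy the imitation policy of this posterior.
> 3. Receive $\{(t,o_t):t+\tau_t=k\}$.

**Theorem 1 (Bayesian regret).** Under Assumption 1, if the environment is drawn from the prior, Algorithm 2 satisfies

$$\mathbb E\operatorname{Regret}(K)\lesssim \mathcal R(K)+H\,\mathbb E\sqrt{\Lambda D}.$$

If the prior is supported on consistent environments, then also

$$\mathbb E\operatorname{Regret}(K)\lesssim \mathcal R(K)+H\Lambda\,\mathbb E[\sigma].$$

The proof is in Appendix A. The prior may correlate the model, comparator, losses and delays in any way. Minimax duality therefore gives our main result, proved in Appendix B.

**Theorem 2 (Worst-case regret).** Suppose Assumption 1 holds.

(a) There is an algorithm such that, in every environment,

$$\mathbb E\operatorname{Regret}(K)\lesssim \mathcal R(K)+H\sqrt{\Lambda D}\ \le\ \mathcal R(K)+H^{3/2}\sqrt{D\log A}.$$

(b) There is an algorithm such that, in every consistent environment,

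$$\mathbb E\operatorname{Regret}(K)\lesssim \mathcal R(K)+H\Lambda\sigma\ \le\ \mathcal R(K)+H^2\sigma\log A.$$

Neither algorithm needs any prior information about the delays.

Up to logarithms and powers of $H$, the term $\mathcal R(K)$ is already necessary for contextual bandits without delay (Agarwal et al., 2012). The next theorem, proved in Appendix C, addresses the delay terms.

**Theorem 3 (Lower bounds).** Let $H\ge2$ and $n=\lfloor H/2\rfloor$. Suppose every episode has the same known delay $\tau\ge1$.

(a) For each integer $1\le m\le n\log_2A$, there is a problem with $|\Theta|=1$, $|\Pi|=2^m$ and $C_{\rm cov}\le2^m$ that has the following property. Whenever $K$ is a multiple of $m\tau$, every algorithm has expected regret $\gtrsim H\sqrt{m\tau K}$ in some environment. If $K=m\tau$, that environment can be taken to be consistent.

(b) Let $r=\big\lfloor n/\lceil\log_A(2n\tau)\rceil\big\rfloor$ and $K=r\tau$. There is a problem with one known loss function, $|\Theta|=|\Pi|=A^n$ and $C_{\rm cov}\le2A$ in which every algorithm has expected regret at least $Hr\tau/4$ in some consistent environment.

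In part (a) we have $\Lambda=m\log2$, $D\le\tau K$ and $\sigma\le\tau+1$. The problem does not depend on $\tau$, so $\mathcal R(K)$ is negligible as $\tau\to\infty$ with $K/\tau$ fixed. Both delay terms in Theorem 2 are therefore tight up to constants.

In part (b), take $\tau=(AH)^p$ for a large constant $p$, and let $H$ be large. Then $\mathcal R(K)$ is negligible, and the regret is $\Omega(H^2\tau\log A/\log(AH))$. Thus Theorem 2(b) is tight up to a factor $\log(AH)$ even for stationary MDPs.

## 5 Results for Specific Model Classes

The following conditions are verified in Appendix D. The two families of error functions may be handled by different conditions, in which case $C$ is the larger of the two constants.

**Proposition 4.** The inequality in Assumption 1 holds:

1. for both families, with $C=C_{\rm cov}$;
2. for loss errors, with $C=d$, if every $\ell_h$ is linear in a fixed feature map $\psi_h(z)\in\mathbb R^d$;
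3. for transition errors, with $C=m^2N$, if the next state has $m$ conditionally independent coordinates and the law of coordinate $i$ depends on $z$ only through a fixed map $\mathrm{pa}_i(z)$ with at most $N$ values.

### 5.1 Low-Rank MDPs with Unknown Features

**Corollary 1.** Suppose every kernel $P_h^\theta$ has rank at most $d$, with features that may vary with $\theta$. For arbitrary adversarial losses, there is an algorithm with

$$\mathbb E\operatorname{Regret}(K)\lesssim H^2\sqrt{dAK\log(|\Theta||\Pi|)}\log(2K)+H^{3/2}\sqrt{D\log A}.$$

For consistent environments, the last term can be replaced by $H^2\sigma\log A$.

*Proof.* Among the rows $P_h^\theta(\cdot\mid z)$, choose a basis of maximum volume, indexed by $z^1,\dots,z^{d'}$ with $d'\le d$. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Hence $q_{h+1}^{\theta,\pi}(s,a)\le\sum_iP_h^\theta(s\mid z^i)$ for every $\pi$, which gives $C_{\rm cov}\le dA$. Apply Theorem 2. ∎

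### 5.2 Factored MDPs with Many Agents

**Corollary 2.** Suppose $n$ centrally controlled agents have $A_0$ actions each and share one loss. Assume conditions 2 and 3 of Proposition 4. There is an algorithm with

$$\mathbb E\operatorname{Regret}(K)\lesssim H^2\sqrt{(m^2N+d)K\log(|\Theta||\Pi|)}\log(2K)+H^{3/2}\sqrt{nD\log A_0}.$$

*Proof.* Apply Theorem 2(a) with $A=A_0^n$. ∎

In this setting the state space, the joint action space and the coverability can all be exponentially large.

### 5.3 Stochastic Delays and Batches

**Corollary 3.** Suppose the delays are i.i.d. and independent of everything else. Then the delay terms in parts (a) and (b) of Theorem 2 are, respectively,

$$O\big(H\sqrt{\Lambda K\,\mathbb E[\tau]}\big)\qquad\text{and}\qquad O\big(H\Lambda(\mathbb E[\tau]+\log 2K)\big).$$

If instead feedback is released at the ends of $B$ equal batches, the term in part (b) is $O(H\Lambda K/B)$.

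*Proof.* Condition on the delays and apply Theorem 2. The first claim follows from $\mathbb E[D]\le K\mathbb E[\tau]$. Each $c_t-1$ is a sum of independent indicators with total mean at most $\mathbb E[\tau]$. Hence

$$\mathbb E[\sigma]\le\log\sum_t\mathbb E e^{c_t}\le1+(e-1)\mathbb E[\tau]+\log K.$$

For equal batches, $\sigma=K/B$. ∎

The corollary needs only a finite mean, with no further condition on the tail of the delay distribution.

## 6 Conclusion and Future Work

Under a decoupling condition, a richer model class increases the amount of data that RL needs but does not increase the additive cost of waiting for that data. The worst-case cost is of order $H\sqrt{\Lambda D}$ for adversarial losses and $H\Lambda\sigma$ for consistent ones, with $\Lambda\le H\log A$.

Three directions remain. First, our worst-case algorithms come from minimax duality, and an oracle-efficient version would be valuable. Second, we have not optimized the power of $H$ in $\mathcal R(K)$, and specialized algorithms have smaller statistical terms in tabular MDPs. Third, our proof needs the losses and delays to be independent of the realized trajectories.

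## A Proof of Theorem 1

### A.1 Auxiliary Inequalities

For $p,q\ge0$ we have $p-2q\le2(\sqrt p-\sqrt q)^2$. Hence, for probability measures $P$ and $Q$,

$$\sum(P-2Q)_+\le4\,\mathrm{Hel}^2(P,Q)\le2\min\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}. \tag{1}$$

Also, for any event $E$,

$$P(E)\ge4Q(E)\quad\Longrightarrow\quad P(E)\le2\big(P(E)-2Q(E)\big)\le2\sum(P-2Q)_+. \tag{2}$$

We use the weak-type inequality of Burkholder (1966). If $M_0=0,M_1,\dots,M_N$ is a martingale and the multipliers $\chi_n\in[-1,1]$ are predictable, then for all $\lambda>0$,

$$\Pr\Big(\Big|\sum_n\chi_n(M_n-M_{n-1})\Big|\ge\lambda\Big)\lesssim\frac{\mathbb E|M_N|}{\lambda}. \tag{3}$$

The next lemma concerns a path law most of whose mass is compatible with given dynamics. It says that replaying the decisions of this law under those dynamics nearly reproduces the law.

**Lemma 5.** Consider a finite rooted tree whose internal nodes are marked as decision nodes or chance nodes. Let $\mu$ and $\rho$ be laws of a path from the root to a leaf, and write $\mu(v)$ for the probability of visiting $v$. Suppose the two laws use the same conditional distributions at decision nodes, and $\rho$ uses $P(\cdot\mid v)$ at a chance node $v$. Let $W$ be a function on nodes such that:

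- $W(\mathrm{root})=1$ and $0\le W\le\mu$;
- $\sum_{v'\text{ child of }v}W(v')\le W(v)$ at every internal node $v$;
- $W(v')\le W(v)P(v'\mid v)$ for each child $v'$ of a chance node $v$.

Put $\eta=1-\sum_{v\text{ leaf}}W(v)$. Then $\mathrm{TV}(\mu,\rho)\lesssim\eta\log(2K)+1/K$.

*Proof.* Draw a path $v_0,\dots,v_N$ from $\mu$, where $N$ is the depth of the tree and the path stays at a leaf once it reaches one. Set $g_n=W(v_n)/\mu(v_n)$. This is a supermartingale in $[0,1]$ with $g_0=1$ and $\mathbb Eg_N=1-\eta$. By Doob's inequality for $1-g_n$, the event $G=\{\min_ng_n\ge1/2\}$ has probability at least $1-2\eta$.

Let $\Psi(g)=-\log g$ on $[1/2,1]$, extended to $[0,1/2]$ by its tangent line at $1/2$. The function $\Psi$ is convex and decreasing, and $0\le\Psi(g)\le2(1-g)$. So $X_n=\Psi(g_n)$ is a nonnegative submartingale with $X_0=0$ and $\mathbb EX_N\le2\eta$.

On $G$, at a chance node $v_n$, the third hypothesis gives

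$$\frac{P(v_{n+1}\mid v_n)}{\mu(v_{n+1}\mid v_n)}\ge\frac{g_{n+1}}{g_n}.$$

Therefore, on $G$,

$$\frac{\rho(v_N)}{\mu(v_N)}\ge e^{-Z},\qquad\text{where}\quad Z=\sum_{n:\ v_n\text{ chance}}(X_{n+1}-X_n).$$

It follows that

$$\mathrm{TV}(\mu,\rho)=\mathbb E\Big(1-\frac{\rho(v_N)}{\mu(v_N)}\Big)_+\le2\eta+\mathbb E[1\wedge Z_+].$$

Write the Doob decomposition $X=M+Y$, with $Y$ nondecreasing and $M_0=Y_0=0$. Then $\mathbb EY_N\le2\eta$ and $\mathbb E|M_N|\le4\eta$. Let $\widetilde M$ be the sum of the increments of $M$ at chance nodes, so that $Z\le|\widetilde M|+Y_N$. By (3),

$$\mathbb E\big[1\wedge|\widetilde M|\big]\le\frac1K+\int_{1/K}^1\Pr(|\widetilde M|\ge\lambda)\,d\lambda\lesssim\frac1K+\eta\log K.$$

Combining these bounds proves the lemma. ∎

### A.2 The Regret of One Episode

Fix a finitely supported law $\nu$ of $(\theta,\pi,\ell)\in\Theta\times\Pi\times\mathcal L$, and fix any policy $\beta$. Later, $\nu$ will be the posterior just before some feedback arrives, and $\beta$ will be the stale policy that generated it.

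Write $\phi=(\theta,\pi)$ and $\ell^\phi=\mathbb E[\ell\mid\phi]$. Let $\phi'=(\theta',\pi')$ be an independent copy of $\phi$. Define $\mu$ and $\bar\pi$ as in Section 3.

Factor $\mu(\xi_h)=\bar\pi(\xi_h)\widetilde P(\xi_h)$, where $\widetilde P$ is the product of the conditional next-state probabilities under $\mu$. Choose these conditional distributions arbitrarily where they are undefined. Then $\mu^\beta(\xi_h)=\beta(\xi_h)\widetilde P(\xi_h)$ is also a law on trajectories.

Let $o$ be the feedback from one episode of $\beta$ under $(\theta,\ell)$. Define

$$I=I(\phi;o),\qquad J=\mathrm{KL}(\mu\|\mu^\beta)=\mathbb E_\mu\log\frac{\bar\pi(\xi_H)}{\beta(\xi_H)},\qquad \varepsilon=H\sqrt{CI}\log(2K)+\frac1K.$$

The mutual information $I$ measures what the episode reveals, and $J$ measures how stale $\beta$ is.

**Lemma 6.** Let $f_h$ be either $\mathrm{Hel}(P_h^\theta,P_h^{\theta'})$ or $|\ell_h^\phi-\ell_h^{\phi'}|$, viewed as a function of $z$. Then $\mathbb E\langle q_h^{\theta,\beta},f_h^2\rangle\lesssim I$.

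*Proof.* Let $Q^\phi$ be the law of $o$ given $\phi$, and let $\bar Q=\mathbb EQ^\phi$. By the triangle inequality,

$$\mathbb E\,\mathrm{Hel}^2(Q^\phi,Q^{\phi'})\le4\,\mathbb E\,\mathrm{Hel}^2(Q^\phi,\bar Q)\le2I.$$

For distributions $p,p'$ and kernels $\kappa,\kappa'$, the triangle inequality and data processing give

$$\langle p,\mathrm{Hel}^2(\kappa,\kappa')\rangle=\mathrm{Hel}^2(p\otimes\kappa,\,p\otimes\kappa')\le\big(\mathrm{Hel}(p\otimes\kappa,\,p'\otimes\kappa')+\mathrm{Hel}(p',p)\big)^2\le4\,\mathrm{Hel}^2(p\otimes\kappa,\,p'\otimes\kappa').$$

Under $Q^\phi$, the pair $(z_h,s_{h+1})$ has law $q_h^{\theta,\beta}\otimes P_h^\theta$. The pair formed by $z_h$ and the $h$-th observed loss has law $q_h^{\theta,\beta}\otimes\mathrm{Ber}(\ell_h^\phi)$, because the trajectory is independent of $\ell$ given $\phi$. Apply the last display to these marginals and use data processing. For the loss errors, also use $\mathrm{TV}^2\le2\,\mathrm{Hel}^2$. ∎

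The next lemma is the main step. Its key feature is that $J$ is not multiplied by $C$.

**Lemma 7.** We have

$$\mathbb E\,\mathrm{TV}(\mu,\mathbb P^{\theta,\bar\pi})\lesssim\varepsilon+(1\wedge J), \tag{4}$$

$$\mathbb E\big[V_{\theta,\ell}(\bar\pi)-V_{\theta,\ell}(\pi)\big]\lesssim H\big(\varepsilon+(1\wedge J)\big). \tag{5}$$

*Proof.* Fix $\phi$ for now, and write $\rho=\mathbb P^{\theta,\bar\pi}$.

**Part 1: Safe prefixes.** Call a prefix $\xi_h$ *bad of type 1* if $\bar\pi(\xi_h)>4\beta(\xi_h)$. Otherwise, call it *bad of type 2* if $\mu(\xi_h)>2\rho(\xi_h)$. Call $\xi_h$ *safe* if none of $\xi_1,\dots,\xi_h$ is bad. Every safe prefix satisfies

$$\mu(\xi_h)\le2\rho(\xi_h)\le8\,\mathbb P^{\theta,\beta}(\xi_h). \tag{6}$$

Let $E_i$ be the event that a trajectory has a bad prefix and that its first bad prefix has type $i$. Summing over first bad prefixes gives $\mu(E_1)\ge4\mu^\beta(E_1)$. By (1) and (2),

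$$\mu(E_1)\le 1\wedge 4J. \tag{7}$$

**Part 2: Decoupling on safe prefixes.** For each $\phi'$, define

$$w^{\phi'}(\xi_h)=\pi'(\xi_h)\prod_{i<h}\Big(P_i^\theta(s_{i+1}\mid z_i)\wedge P_i^{\theta'}(s_{i+1}\mid z_i)\Big).$$

Define $w^{\phi'}(\xi_{h-1},s_h)$ by the same product without the last action factor. Then $w^{\phi'}\le\mathbb P^{\theta,\pi'}\wedge\mathbb P^{\theta',\pi'}$. In particular, $W=\mathbb E_{\phi'}w^{\phi'}$ satisfies $W\le\mu$.

Let $u_h^{\phi'}(z)$ be the sum of $w^{\phi'}(\xi_h)$ over safe prefixes $\xi_h$ that end in $z$. By these bounds and (6),

$$u_h^{\phi'}\le q_h^{\theta,\pi'}\wedge q_h^{\theta',\pi'},\qquad\mathbb E_{\phi'}u_h^{\phi'}\le8q_h^{\theta,\beta}.$$

Apply Assumption 1 to the randomness in $\phi'$. Then average over $\phi$, using Jensen's inequality and Lemma 6. For both choices of $f_h$,

$$\mathbb E\langle u_h^{\phi'},f_h\rangle\le\sqrt{8C\,\mathbb E\langle q_h^{\theta,\beta},f_h^2\rangle}\lesssim\sqrt{CI}. \tag{8}$$

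**Part 3: Proof of (4).** Fix $\phi$ again. Form the tree with decision nodes $(\xi_{h-1},s_h)$ and chance nodes $\xi_h$. Cut it so that its leaves are the first bad prefixes and the safe full trajectories.

On this tree, $\mu$, $\rho$ and $W$ satisfy the hypotheses of Lemma 5 with $P=P^\theta$. No mass of $w^{\phi'}$ is lost at a decision node. At a safe chance node $\xi_h$, the mass lost is exactly $w^{\phi'}(\xi_h)\,\mathrm{TV}(P_h^\theta(\cdot\mid z_h),P_h^{\theta'}(\cdot\mid z_h))$. Hence

$$\eta:=1-\sum_{v\text{ leaf}}W(v)=\sum_{h<H}\mathbb E_{\phi'}\big\langle u_h^{\phi'},\mathrm{TV}(P_h^\theta,P_h^{\theta'})\big\rangle.$$

By (8), $\mathbb E\eta\lesssim H\sqrt{CI}$.

Let $\delta$ be the total variation distance between $\mu$ and $\rho$ on the leaves of the cut tree. Lemma 5 gives $\mathbb E\delta\lesssim\varepsilon$. The event $E_2$ is a union of leaves on which $\mu>2\rho$, so

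$$\mu(E_2)\le2\big(\mu(E_2)-\rho(E_2)\big)\le2\delta. \tag{9}$$

On full trajectories,

$$\mathrm{TV}(\mu,\rho)=\sum(\mu-\rho)_+\le\delta+\mu(E_1)+\mu(E_2).$$

Averaging over $\phi$ and using (7) and (9) proves (4).

**Part 4: Proof of (5).** Since $\phi'$ is an independent copy of $\phi$, the left side of (5) equals

$$\mathbb E\sum_{\xi_H}(\rho-\mu)(\xi_H)\sum_h\ell_h^\phi(z_h)\ +\ \sum_h\mathbb E\big\langle q_h^{\theta',\pi'},\ell_h^\phi-\ell_h^{\phi'}\big\rangle.$$

The first term is at most $H\,\mathbb E\,\mathrm{TV}(\mu,\rho)$, which is controlled by (4).

In the second term, split $q_h^{\theta',\pi'}$ into $u_h^{\phi'}$ and a nonnegative remainder. By (8), the parts $u_h^{\phi'}$ contribute $O(H\sqrt{CI})$ in total. The $W$-mass of safe prefixes of length $h$ is at least that of safe full trajectories, which is at least $1-\eta-\mu(E_1)-\mu(E_2)$. So the remainders contribute at most

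$$H\,\mathbb E\big[\eta+\mu(E_1)+\mu(E_2)\big]\lesssim H\big(\varepsilon+(1\wedge J)\big).$$

This proves (5). ∎

We now pass from the current policy $\bar\pi$ to the stale policy $\beta$.

**Lemma 8.** We have

$$\mathbb E\big[V_{\theta,\ell}(\beta)-V_{\theta,\ell}(\pi)\big]\lesssim H\big(\varepsilon+(1\wedge\sqrt J)\big).$$

If $\pi$ almost surely minimizes $V_{\theta,\ell}$ over all policies, then the right side can be replaced by $H(\varepsilon+J)$.

*Proof.* Write $\rho=\mathbb P^{\theta,\bar\pi}$, $\rho^\beta=\mathbb P^{\theta,\beta}$ and $R=\beta(\xi_H)/\bar\pi(\xi_H)$. Set $R=1$ where $\bar\pi(\xi_H)=0$; both $\rho$ and $\mu$ vanish there. The same function $R$ equals $\rho^\beta/\rho$ on the support of $\rho$ and $\mu^\beta/\mu$ on the support of $\mu$. Therefore

$$\mathrm{TV}(\rho,\rho^\beta)=\mathbb E_\rho(1-R)_+\le\mathbb E_\mu(1-R)_++\mathrm{TV}(\mu,\rho).$$

Moreover, $\mathbb E_\mu(1-R)_+=\mathrm{TV}(\mu,\mu^\beta)\le1\wedge\sqrt J$. Since $V_{\theta,\ell}(\beta)-V_{\theta,\ell}(\bar\pi)\le H\,\mathrm{TV}(\rho,\rho^\beta)$, the first claim follows from Lemma 7.

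For the second claim, fix $(\theta,\pi,\ell)$. Let $\Delta_h(s,a)=Q_h^\star(s,a)-V_h^\star(s)\ge0$ be the optimality gaps of the MDP $(\theta,\ell)$. For any policy, its excess loss over $\pi$ equals the expectation of $\sum_h\Delta_h(z_h)$ along its own trajectory.

Let $T$ be the first $h$ with $\beta(\xi_h)>4\bar\pi(\xi_h)$, with $T=\infty$ if there is none, and let $F=\{T\le H\}$. For $h<T$ we have $\rho^\beta(\xi_h)\le4\rho(\xi_h)$. Given $\xi_T$, the expectation of $\sum_{h\ge T}\Delta_h(z_h)$ under $\beta$ is the expected remaining loss minus $V_T^\star(s_T)$, which is at most $H$. Hence

$$V_{\theta,\ell}(\beta)-V_{\theta,\ell}(\pi)\le4\big(V_{\theta,\ell}(\bar\pi)-V_{\theta,\ell}(\pi)\big)+H\rho^\beta(F).$$

Summing over the prefixes $\xi_T$ gives $\rho^\beta(F)\ge4\rho(F)$. By (2) and then (1),

$$\begin{aligned}
\tfrac12\rho^\beta(F)&\le\sum(\rho^\beta-2\rho)_+=1-\mathbb E_\rho[R\wedge2]\\
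&\le1-\mathbb E_\mu[R\wedge2]+2\,\mathrm{TV}(\mu,\rho)\\
&=\sum(\mu^\beta-2\mu)_++2\,\mathrm{TV}(\mu,\rho)\ \le\ 2J+2\,\mathrm{TV}(\mu,\rho).
\end{aligned}$$

Take expectations and apply Lemma 7. ∎

### A.3 Summing over Episodes

**The filtration.** We divide the learner's information into announcements. After episode $t$, the list $\{k:k+\tau_k=t\}$ is announced. The corresponding feedback records are then announced one at a time, in increasing order of $k$. There are exactly $2K$ announcements. Let $\mathcal G_n$ be generated by the first $n$ of them, and let $\bar\pi_n$ be the imitation policy of the posterior given $\mathcal G_n$.

Let $i_k$ be the number of announcements made before episode $k$ is played. Let $j_k$ be the number made before $o_k$ is announced. Both are stopping times, $i_k<j_k$, and $\beta_k=\bar\pi_{i_k}$.

Let $t(n)$ be the episode after which announcement $n+1$ is made. Then $t(n)$ and $c_1,\dots,c_{t(n)}$ are $\mathcal G_n$-measurable. If $i_k\le n\le j_k$, episode $k$ is pending at time $t(n)$. Also $t(j_k)=k+\tau_k$.

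The environment is fixed in advance, and policies depend only on announcements already made. So, given the environment and $\mathcal G_{j_k}$, the record $o_k$ still has the law of a fresh episode of $\beta_k$ under $(\theta,\ell_k)$.

We may therefore apply Lemma 8 with $\beta=\beta_k$ and with $\nu$ equal to the conditional law of $(\theta,\pi^\star,\ell_k)$ given $\mathcal G_{j_k}$. Denote the resulting quantities by $I_k$, $J_k$ and $\varepsilon_k$.

**The first budget.** The quantity $I_k$ is the conditional expected decrease in the posterior entropy of $(\theta,\pi^\star)$ at announcement $j_k+1$. No announcement increases this entropy in expectation, and the $j_k$ are distinct. Hence $\mathbb E\sum_kI_k\le\log(|\Theta||\Pi|)$. By Cauchy–Schwarz,

$$H\,\mathbb E\sum_k\varepsilon_k\lesssim\mathcal R(K). \tag{10}$$

**The second budget.** The next lemma controls the staleness terms $J_k$.

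**Lemma 9.** Let $\alpha_{k,t}\ge0$ (for $t\ge k$) and $B_t$ be functions of $c_1,\dots,c_t$. Suppose $\alpha_{k,t}$ is nonincreasing in $t$, $B_t$ is nondecreasing, and

$$\sum_{k\text{ pending at }t}\alpha_{k,t}\le B_t\qquad\text{for every }t.$$

Then $\mathbb E\sum_k\alpha_{k,k+\tau_k}J_k\le\Lambda\,\mathbb EB_K$.

*Proof.* Draw an auxiliary trajectory $\xi^\star$ from $\mathbb P^{\theta,\pi^\star}$, independently of everything else given $(\theta,\pi^\star)$. Define

$$U_n=\mathbb E\Big[\log\frac{\pi^\star(\xi^\star)}{\bar\pi_n(\xi^\star)}\,\Big|\,\mathcal G_n\Big]=\sum_hI\big(a_h^\star;\pi^\star\mid\xi_{h-1}^\star,s_h^\star\big),$$

where the mutual informations are computed under the posterior given $\mathcal G_n$. Each summand lies in $[0,\log A]$. By the chain rule, the sum is at most $I(\xi^\star;\pi^\star)\le\log|\Pi|$. Thus $0\le U_n\le\Lambda$.

For $n\ge i_k$, set

$$J_{k,n}=\mathbb E\Big[\log\frac{\bar\pi_n(\xi^\star)}{\beta_k(\xi^\star)}\,\Big|\,\mathcal G_n\Big].$$

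This is a KL divergence of the form used in Section A.2, so it is nonnegative. It is finite because $\beta_k(\xi^\star)>0$ almost surely. We have $J_{k,i_k}=0$ and $J_{k,j_k}=J_k$. For $n\ge i_k$,

$$\mathbb E[J_{k,n+1}-J_{k,n}\mid\mathcal G_n]=\mathbb E\Big[\log\frac{\bar\pi_{n+1}(\xi^\star)}{\bar\pi_n(\xi^\star)}\,\Big|\,\mathcal G_n\Big]=\mathbb E[U_n-U_{n+1}\mid\mathcal G_n].$$

This quantity does not depend on $k$. It is nonnegative, since conditioning first on $\mathcal G_{n+1}$ turns the middle expression into an average of KL divergences.

Since the weights are nonincreasing and $J_{k,n}\ge0$,

$$\alpha_{k,k+\tau_k}J_k\le\sum_{n=i_k}^{j_k-1}\alpha_{k,t(n)}(J_{k,n+1}-J_{k,n}).$$

Both $\alpha_{k,t(n)}$ and the event $\{i_k\le n<j_k\}$ are $\mathcal G_n$-measurable. Taking expectations and summing over $k$ gives

$$\mathbb E\sum_k\alpha_{k,k+\tau_k}J_k\le\mathbb E\sum_{n=0}^{2K-1}B_{t(n)}(U_n-U_{n+1})\le\Lambda\,\mathbb EB_K.$$

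The last step is summation by parts, using $0\le U_n\le\Lambda$ and the monotonicity of $B_t$. ∎

**Consistent environments.** Take $\alpha_{k,t}=1$ and $B_t=\max_{t'\le t}c_{t'}$. Lemma 9 gives $\mathbb E\sum_kJ_k\le\Lambda\,\mathbb E[\sigma]$. Together with (10) and the second claim of Lemma 8, this proves the second bound of Theorem 1.

**General environments.** Let $N_t=c_1+\dots+c_t$, so that $N_K=K+D$. Take

$$B_t=\sqrt{N_t/\Lambda},\qquad\alpha_{k,t}=\frac{B_k}{\max_{k\le t'\le t}c_{t'}}.$$

Each of the $c_t$ episodes pending at time $t$ has weight at most $B_t/c_t$, so Lemma 9 applies.

Since $c_t$ increases by at most one per episode, $\alpha_{k,k+\tau_k}\ge B_k/(c_k+\tau_k)$. For every $\alpha>0$ we have $1\wedge\sqrt J\le\alpha J+(1\wedge\alpha^{-1})$. Hence

$$\mathbb E\sum_k\big(1\wedge\sqrt{J_k}\big)\le\mathbb E\Big[\sqrt{\Lambda N_K}+\sum_k\frac{c_k}{B_k}+\sum_k\Big(1\wedge\frac{\tau_k}{B_k}\Big)\Big]. \tag{11}$$

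The first sum on the right equals $\sqrt\Lambda\sum_kc_k/\sqrt{N_k}$, which is at most $2\sqrt{\Lambda N_K}$.

For the second sum, note that $c_t\le\sqrt{2N_t}$. Indeed, when the $i$-th oldest episode pending at time $t$ was played, at least $i$ episodes were pending. Now group the episodes according to $4^p\le N_k<4^{p+1}$, and let $t_p$ be the last episode of a nonempty group.

- The episodes of the group with $k+\tau_k\le t_p$ have total delay at most $N_{t_p}<4^{p+1}$. Since $B_k\ge2^p/\sqrt\Lambda$, they contribute at most $2^{p+2}\sqrt\Lambda$.
- The other episodes of the group are pending at time $t_p$. They contribute at most $c_{t_p}\le2^{p+2}$.

Sum over $p$ with $4^p\le N_K$ and use $\Lambda\ge\log2$. The right side of (11) is then $O\big(\mathbb E\sqrt{\Lambda(K+D)}\big)$.

Finally, $H\sqrt{\Lambda K}\lesssim\mathcal R(K)$ because $\Lambda\le\log|\Pi|$ and $C\ge1$. Lemma 8, (10) and (11) now give the first bound of Theorem 1. ∎

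## B Proof of Theorem 2

A deterministic learner maps each possible record of announcements to a deterministic policy. There are finitely many such learners. Algorithm 2 is a mixture of them, because all its random actions can be sampled in advance.

For part (a), let $b$ be the absolute constant in Theorem 1. Consider the zero-sum game between a deterministic learner and an environment, with payoff

$$\mathbb E\operatorname{Regret}(K)-b\big(\mathcal R(K)+H\sqrt{\Lambda D}\big).$$

Restrict the adversary to a finite set of environments. By Theorem 1, every prior on this set admits a response with expected payoff at most zero. By von Neumann's minimax theorem, some mixture of learners has payoff at most zero against every environment in the set.

Each environment imposes one closed constraint on the compact simplex of mixtures, and every finite collection of these constraints can be satisfied. Hence one mixture satisfies all of them. This proves part (a).

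For part (b), repeat the argument with consistent environments and the term $H\Lambda\sigma$. ∎

## C Proof of Theorem 3

Divide the episodes into blocks of length $\tau$. No feedback from a block is available during that block.

**Part (a).** We use the blocking argument of Weinberger and Ordentlich (2002). The first $n$ actions select a leaf of a known deterministic $A$-ary tree, at zero loss. The state then stays at that leaf for the remaining $H-n\ge H/2$ steps. Label the leaves by strings in $\{0,1\}^m$ so that every string occurs, and let $\Pi$ contain one policy for each string. Then $C_{\rm cov}\le|\Pi|=2^m$.

Write $K=mp\tau$ and assign $p$ blocks to each of the $m$ coordinates. For each block, draw an independent fair bit. Throughout that block, a leaf has loss one per step if the assigned coordinate of its label differs from the bit, and loss zero otherwise.

Every learner has expected loss $(H-n)/2$ per episode. The best label takes the majority bit in each coordinate. Let $S_p$ be a sum of $p$ independent random signs. The expected regret against the best label is

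$$\tfrac12(H-n)\,\tau m\,\mathbb E|S_p|\gtrsim H\tau m\sqrt p=H\sqrt{m\tau K}.$$

Some realization of the bits attains this bound. If $p=1$, the best label has zero loss in every episode, so the environment is consistent.

**Part (b).** We use a combination lock, as in the batch lower bound of Zhang et al. (2022). There is a good state, where each episode starts, and an absorbing bad state. A model is a sequence $\theta$ of $n$ actions. At a step $h\le n$, the process stays in the good state exactly when $a_h=\theta_h$. After step $n$ both states are absorbing. The loss is one in the bad state at steps $h>n$, and zero otherwise. Let $\Pi$ contain one policy for each action sequence. There are two states, so $C_{\rm cov}\le2A$.

Draw $\theta$ uniformly and fix the learner's randomness. Each episode is then described by the actions it would play while in the good state. Put $p=\lceil\log_A(2n\tau)\rceil$. Call an episode in block $j\le r$ *lucky* if its first $jp$ actions agree with $\theta$.

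Consider an auxiliary run in which step $jp$ always leads to the bad state during block $j$. In this run, the action sequences chosen in block $j$ depend on $\theta$ only through its first $(j-1)p$ entries. Each episode is therefore lucky with probability at most $A^{-p}$.

The auxiliary run and the real run agree until the first lucky episode. So, with probability at least $1-r\tau A^{-p}\ge1/2$, no episode of the real run is lucky. On that event every episode has loss $H-n\ge H/2$, while the policy that plays $\theta$ has loss zero. The expected regret is at least $Hr\tau/4$ on average over $\theta$, and hence for some $\theta$. ∎

## D Proof of Proposition 4

**Coverability.** Let $M(z)=\max_{\pi\in\Pi}q_h^{\theta,\pi}(z)$. Then $\mathbb E[u(z)^2]\le M(z)\,\mathbb Eu(z)$. Two applications of Cauchy–Schwarz give

$$\mathbb E\langle u,f\rangle\le\sum_z\sqrt{M(z)\,\mathbb Eu(z)\,\mathbb E[f(z)^2]}\le\sqrt{\Big(\sum_zM(z)\Big)\langle\mathbb Eu,\mathbb Ef^2\rangle}. \tag{12}$$

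**Linear losses.** Write $f(z)=|\psi_h(z)^\top v|$ for a random vector $v$. Let $\Sigma=\sum_z\mathbb Eu(z)\,\psi_h(z)\psi_h(z)^\top$, with pseudoinverse $\Sigma^+$. On the support of $\mathbb Eu$ we have $f(z)\le\|\psi_h(z)\|_{\Sigma^+}\|v\|_\Sigma$. Since $\sum_zu(z)\le1$, Cauchy–Schwarz gives

$$\mathbb E\langle u,f\rangle\le\sqrt{\operatorname{tr}(\Sigma^+\Sigma)}\,\sqrt{\mathbb E\|v\|_\Sigma^2}\le\sqrt{d\,\langle\mathbb Eu,\mathbb Ef^2\rangle}.$$

**Factored transitions.** Let $f_i(z)$ be the Hellinger distance between the two laws of coordinate $i$. It depends on $z$ only through $\mathrm{pa}_i(z)$. Data processing gives $f_i\le f$, and the triangle inequality gives $f\le\sum_if_i$.

Push $u$ forward under $\mathrm{pa}_i$, and apply the computation in (12) with $M\equiv1$ on at most $N$ points. This gives

$$\mathbb E\langle u,f_i\rangle\le\sqrt{N\langle\mathbb Eu,\mathbb Ef_i^2\rangle}\le\sqrt{N\langle\mathbb Eu,\mathbb Ef^2\rangle}.$$

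Summing over the $m$ coordinates proves the claim with $C=m^2N$. ∎
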